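# The Bias–Variance–Randomness Tradeoff of One-Bit Gaussian Compression: Matching Bounds and a Phase Transition at the Minimax Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Gao, and Cai proved that unbiased one-bit compression of $\mathcal N(\mu,1)$, $|\mu|\le c$, has minimax second moment $\Lambda_c^2$, and that exact unbiasedness needs an infinite shared seed. They left open the tradeoff among bias, variance, and shared randomness. We show that the least second moment with bias $\beta$ and a uniform seed of $N$ values is
$$
\Lambda_c^2\,\frac{1-e^{-(\xi_c+o(1))\ell}}{1-(2\log^*(1/\beta)+O(1))/N},
\qquad \ell=\sqrt{\frac{2\log(1/\beta)}{\log\log(1/\beta)}},
$$
in the sense of Theorem 1. Here $\xi_c$ is the distance from the real axis to the nearest complex zero of the least favorable CDF. The converse covers all randomized binary encoders. At any fixed second-moment budget above $\Lambda_c^2$, $\log_2\log^*(1/\beta)+O(1)$ shared bits are necessary and sufficient, whereas the previous guarantee needed about $\log_2(1/\beta)$. At budget exactly $\Lambda_c^2$, the least bias is $\exp(-(\xi_c^{-2}+o(1))\log^2N\log\log N)$. Below $\Lambda_c^2$ the bias has a positive floor, whose logarithm we determine asymptotically.

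## 1 Introduction

Compressed gradients are averaged many times. Averaging reduces their variance but leaves their bias intact, so compressors are commonly required to be unbiased. Jiang, Gao, and Cai [1] computed the price of this requirement for one bit. For $X\sim\mathcal N(\mu,1)$ with $|\mu|\le c$, the least worst-case second moment is $\Lambda_c^2$, where
$$
F_c(x)=\tfrac12\Phi(x-c)+\tfrac12\Phi(x+c),\qquad
\Lambda_c=\int_{\mathbb R}\sqrt{F_c(1-F_c)} .
$$

Their optimal code shares a continuous random threshold. Its finite replacement [1, Theorem 8] uses $K$ thresholds and $N=2^R$ seed values. The second-moment bound for that code is approximately $\Lambda_c^2/(1-K/N)$, and the bias bound exceeds $c/K$. Certifying bias $\beta$ therefore takes $R\ge\log_2(1/\beta)-O(1)$ shared bits. No converse is given for $\beta>0$, and the joint tradeoff is listed as open.

Two things could be improved. The number $K$ of lost seed values might be much smaller, and a code that is allowed some bias might go below $\Lambda_c^2$. We determine both effects. The form $1/(1-K/N)$ is correct, with $K=2\log^*(1/\beta)+O(1)$. Bias $\beta$ lowers the second moment by an amount $\beta^{o(1)}$ that is governed by the complex zeros of $F_c$.

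**Contributions.**

1. **Joint tradeoff.** We prove upper and lower bounds that agree in the number of lost seed values up to an additive constant, and in the leading constant of the exponent of the gain (Theorem 1).
2. **Phase transition.** We obtain the optimal bias above, at, and below the minimax value (Corollary 2).
3. **Storage and encoder structure.** We find the least size of the decoder table, and show that threshold encoders need far more seed values than general encoders (Propositions 3 and 4).

**Scope.** The results concern scalar one-bit codes with fixed $c>0$ and small $\beta$. Other noise variances follow by scaling. The additive constants are not made explicit, and at practical values of $\beta$ they may exceed the $\log^*$ term. Private randomness is allowed in the converse and is not needed for achievability.

## 2 Related Work and the Tetration Precedent

**Finite shared randomness.** Ben-Basat, Mitzenmacher, and Vargaftik [2] combine a few shared bits with private randomized rounding on $[0,1]$. QUIC-FL [3] numerically optimizes such codes for a truncated normal source and transmits outliers separately. Our construction also rounds privately inside a cell chosen by the seed, but the single bit must serve the tails as well.

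**Tetration.** Dynamic ranges growing as a tower of exponentials were introduced for subgaussian inputs by Mayekar and Tyagi in RATQ [4]. There the encoder spends message bits to name the range. Our tail cells use their spacing, with the seed selecting the range. We determine how the tail cells compete with the rest of the code for seed values, and prove that no code avoids this cost.

**Other tools.** The pairing of mirror-image seed values comes from [1]. Our converse starts from a level-by-level form of the rearrangement inequality in [1], obtained from the Fréchet bound and Hoeffding's covariance identity [5]. The connection between analyticity in a strip and Hermite expansions goes back to Hille [6].

| Question | Jiang–Gao–Cai [1] | This work |
|---|---|---|
| Seed values for bias $\beta$ and second moment $(1+\eta)\Lambda_c^2$ | $O_\eta(\beta^{-1}\sqrt{\log(1/\beta)})$ | $\frac{1+\eta}{\eta}(2\log^*(1/\beta)+O(1))$ |
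| Converse for finite seeds | $\beta=0$ is impossible | Matches the row above |
| Largest saving below $\Lambda_c^2$ | Not quantified | $e^{-(\xi_c+o(1))\ell}$ |

## 3 Problem Formulation and the Joint Tradeoff

An *$N$-seed code* has a shared seed $U$, uniform on $\{1,\dots,N\}$ and independent of the input. Given $U=u$ and input $x$, the encoder sends $M=1$ with probability $p_u(x)$ and $M=0$ otherwise. The measurable functions $p_u$ are arbitrary. The decoder returns a real number $\widehat X=y_{U,M}$. A randomized decoder gains nothing over its conditional mean.

Writing $\mathbb E_\mu$ for expectation under $X\sim\mathcal N(\mu,1)$, put
$$
\operatorname{Bias}=\sup_{|\mu|\le c}|\mathbb E_\mu\widehat X-\mu|,\qquad
\operatorname{Risk}=\sup_{|\mu|\le c}\mathbb E_\mu\widehat X^2 .
$$
These are the criteria of [1, Theorem 8]. Let $V_N(\beta)$ be the infimum of the risk over $N$-seed codes with bias at most $\beta$.

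Logarithms are natural unless marked. Define $\operatorname{tow}(0)=0$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and $\log^*x=\min\{j\ge0:x\le\operatorname{tow}(j+1)\}$. The function $F_c$ is entire. Set
$$
k=\log^*\frac1\beta,\qquad
\ell=\sqrt{\frac{2\log(1/\beta)}{\log\log(1/\beta)}},\qquad
\xi_c=\min\{|\operatorname{Im}z|:F_c(z)=0\}.
$$
Lemma 5 shows that $0<\xi_c<\infty$.

**Theorem 1 (Joint tradeoff).** *Fix $c>0$ and $0<\varepsilon<\xi_c$. There are $C,\beta_0>0$ such that, for all $0<\beta\le\beta_0$ and all $N>2k+C$,*
$$
\Lambda_c^2\,\frac{1-e^{-(\xi_c-\varepsilon)\ell}}{1-(2k-C)/N}
\;\le\;V_N(\beta)\;\le\;
\Lambda_c^2\,\frac{1-e^{-(\xi_c+\varepsilon)\ell}}{1-(2k+C)/N}.
\tag{1}
$$
*The upper bound is met by a code whose encoder is deterministic given the seed.*

For achievability, we cut the optimal threshold law of [1] into cells of equal mass and subdivide each of the two unbounded cells into $k+1$ pieces. Each piece receives one seed value. This already gives risk at most $\Lambda_c^2/(1-(2k+C)/N)$, with outputs bounded by $2N\sqrt{\log(1/\beta)}$. To obtain the numerator in (1), we add a ripple of frequency just above $\ell$ to the mean response. A small correction makes the ripple almost invisible to the Gaussian family. The saving is a Fourier coefficient of $\sqrt{F_c(1-F_c)}$, whose decay rate is $\xi_c$.

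The converse represents each seed value as an atom placed at the log-odds of its bit. Small bias forces this atomic measure to dominate the optimal threshold law against a family of smooth test functions. A counting argument over shells of tower growth then charges $k-O(1)$ seed values to each tail. Appendices A–D contain the proof.

## 4 The Phase Transition at the Minimax Value

Let $\beta_N(V)$ be the infimum of the bias over $N$-seed codes with risk at most $V$.

**Corollary 2 (Three regimes).** *Fix $c>0$.*

1. *For fixed $\eta>0$, as $N\to\infty$,*
$$\log^*\frac1{\beta_N((1+\eta)\Lambda_c^2)}=\frac{\eta N}{2(1+\eta)}+O(1).$$
2. *As $N\to\infty$,*
$$\log\frac1{\beta_N(\Lambda_c^2)}\sim\frac{(\log N)^2\log\log N}{\xi_c^2}.$$
3. *As $\eta\downarrow0$,*
$$\log\frac1{\inf_N\beta_N((1-\eta)\Lambda_c^2)}\sim\frac{(\log(1/\eta))^2\log\log(1/\eta)}{\xi_c^2}.$$

With any fixed slack, the optimal inverse bias is a tower of exponentials, and each additional shared bit asymptotically doubles its height. With no slack, it is quasipolynomial in $N$. In that case the saving obtained from the bias must pay for the seed values lost to the tails.

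## 5 Storage and Threshold Encoders

The decoder table has one row $(y_{u,0},y_{u,1})$ for each seed value. To separate storage from randomness, we now allow arbitrary seed probabilities.

**Proposition 3 (Table size).** *Fix $V>\Lambda_c^2$. As $\beta\to0$, the least number of rows in a code with bias at most $\beta$ and risk at most $V$ is $2\log^*(1/\beta)+O(1)$.*

Every exactly optimal code uses threshold encoders $p_u(x)=\mathbf 1\{x\ge r_u\}$, up to equivalence [1, Theorem 4]. So does the finite code of [1]. With a finite seed, this restriction is expensive.

**Proposition 4 (Threshold encoders).** *Fix $V<\infty$. For small $\beta$, a code with threshold encoders, bias at most $\beta$, and risk at most $V$ has at least $\ell^2/5$ seed values.*

## 6 Discussion

Proposition 4 shows that no choice of grid or weights brings the construction of [1] close to Theorem 1. The improvement requires encoders that round privately or use the low-order digits of the input.

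The optimization guarantee in [1, Corollary 13] uses only the scalar bias and second moment, so our codes can be substituted directly. With $n$ observations per coordinate, take $\beta=1/n$. Then $\log_2\log^*n+O_\eta(1)$ shared bits per transmitted bit recover their ideal-code bound within a factor $1+\eta+o(1)$.

We have not determined the additive constants in (1), or the storage cost measured in bits of precision.

## 7 Conclusion

Limiting the seed and permitting bias move the minimax second moment in opposite directions. Theorem 1 determines both effects over all one-bit codes, and their balance produces the three regimes of Corollary 2.

## Appendix A. Code Reductions and Analytic Preliminaries

Throughout, $\beta$ is sufficiently small and $o(1)$ refers to $\beta\to0$. Constants $C$ may change between occurrences. They depend only on $c$ and on fixed parameters such as $\varepsilon$. We write $\hat u(\omega)=\int u(x)e^{i\omega x}dx$, and $\phi$ for the standard normal density.

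Drop the subscript $c$. Let $P$ be the law with CDF $F$ and density $f(x)=e^{-c^2/2}\phi(x)\cosh(cx)$. Put
$$
q=1-F,\qquad\psi=\sqrt{Fq},\qquad\lambda=\log(F/q).
$$
Then $F=\psi e^{\lambda/2}$, $q=\psi e^{-\lambda/2}$, and $1/\psi=2\cosh(\lambda/2)$.

### A.1 Parameters of a code

Consider a code with bias at most $\beta$ and finitely many seed values of probabilities $\pi_u>0$. Label the messages so that $w_u=\pi_u(y_{u,1}-y_{u,0})\ge0$. Define
$$
\alpha_u=\mathbb E_Pp_u(X),\quad s_u=w_u\sqrt{\alpha_u(1-\alpha_u)},\quad
\lambda_u=\log\frac{1-\alpha_u}{\alpha_u},\quad S=\sum_us_u .
$$
Values with $s_u=0$ have almost surely constant output and are omitted from all sums. Bounding the second moment under $P$ by the conditional variances, and then using Cauchy–Schwarz, gives
$$
\operatorname{Risk}\ge\sum_u s_u^2/\pi_u\ge S^2. \tag{2}
$$
The function $h(x)=\sum_uw_u(p_u(x)-\alpha_u)-x$ is, almost everywhere, the pointwise bias minus its $P$-mean. Since $\phi\le Cf$,
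$$
\mathbb E_Ph=0,\qquad\sup_{|\mu|\le c}|\mathbb E_\mu h|\le2\beta,\qquad
\|h\|_{L^2(\phi)}+\|h\|_{L^2(P)}\le C(1+S). \tag{3}
$$

### A.2 The endpoint mixture in the complex plane

**Lemma 5.**

*(a) The entire function $Fq$ has zeros. They are simple, and each horizontal strip contains finitely many. Their least distance from $\mathbb R$ is $\xi\in(0,\infty)$.*

*(b) On $\mathbb R$, $\lambda'(x)\asymp1+|x|$ and $|\lambda(x)|=x^2/2+O(1+|x|)$. For $x\ge0$, $f(x)/q(x)\asymp1+x$ and $\int_x^\infty\psi\asymp\psi(x)/(1+x)$.*

*(c) For $\xi'<\xi$, $\lambda$ is analytic on $|\operatorname{Im}z|\le\xi'$, and $|\lambda'(z)|\le C(1+|\operatorname{Re}z|)$ there.*

*(d) There is $C$ such that every interval $[\omega_0,\omega_0+C]$ with $\omega_0\ge C$ contains a point $\omega$ with $|\hat\psi(\omega)|\ge\omega^{-3/2}e^{-\xi\omega}/C$.*

*Proof.* As $\operatorname{Re}z\to+\infty$ in a fixed horizontal strip, the complex Mills asymptotic gives, uniformly,
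$$
q(z)\sim\frac{\phi(z-c)}{2z},\qquad f(z)\sim\frac{\phi(z-c)}2,\qquad F(z)\to1 .
$$
Also $F(-z)=q(z)$ and $\lambda'=f/(Fq)$. These facts give the finiteness in (a), and, together with compactness, (b) and (c).

By Picard's theorem, $F$ takes the value $0$ or $1$, necessarily off $\mathbb R$. Its derivative $f$ vanishes only on the imaginary axis, where $\operatorname{Re}F=1/2$. Hence the zeros of $Fq$ are simple.

For (d), let $z_j=x_j+i\xi$ be the zeros on $\operatorname{Im}z=\xi$. Choose $\xi''>\xi$ so that $0\le\operatorname{Im}z\le\xi''$ contains no others. The function $\psi$ continues analytically to this strip with vertical slits from $z_j$ to $x_j+i\xi''$, and has Gaussian decay there. Shifting the contour gives
$$
\hat\psi(\omega)=\sum_je^{i\omega z_j}\int_0^{\xi''-\xi}a_j(s)\sqrt s\,e^{-\omega s}ds+O(e^{-\xi''\omega}).
$$
Each $a_j$ is continuous, and $a_j(0)\ne0$ because the zero is simple. Thus, as $\omega\to\infty$,
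$$
\omega^{3/2}e^{\xi\omega}\hat\psi(\omega)-\frac{\sqrt\pi}2\sum_ja_j(0)e^{i\omega x_j}\longrightarrow0 .
$$
The $x_j$ are distinct. So on every interval of sufficiently large fixed length, the last sum has mean square at least $\frac12\sum_j|a_j(0)|^2$. ∎

### A.3 Small bias controls low Hermite modes

Let $h_j$ be the coefficients of $h$ in the orthonormal Hermite basis $\mathrm{He}_j/\sqrt{j!}$ of $L^2(\phi)$. The generating function of the Hermite polynomials gives
$$
H(z):=\int h(x)\phi(x-z)\,dx=\sum_{j\ge0}h_j\frac{z^j}{\sqrt{j!}},\qquad z\in\mathbb C. \tag{4}
$$
The definition of $\ell$ and Stirling's formula give, for fixed $a>0$,
$$
\beta=\ell^{-(1+o(1))\ell^2},\qquad\sqrt{\lfloor a\ell^2\rfloor!}=\ell^{(a+o(1))\ell^2}. \tag{5}
$$

**Lemma 6.** *Fix $0<\delta<1$. Then*
$$
\Big(\sum_{j\le(1-\delta)\ell^2}h_j^2\Big)^{1/2}\le(1+S)e^{-\ell^2},
$$
*and $|H(z)|\le(1+S)e^{|z|^2/2-\ell^2/C}$ whenever $|z|\le(1-\delta)\ell$.*

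*Proof.* Let $m=\lfloor\ell^2\rfloor$. By (3)–(5) and Cauchy–Schwarz, the degree-$m$ Taylor polynomial of $H$ is bounded on $[-c,c]$ by
$$
2\beta+C(1+S)\Big(\sum_{j>m}c^{2j}/j!\Big)^{1/2}\le(1+S)\ell^{-(1-o(1))\ell^2}.
$$
The coefficients of a degree-$m$ polynomial are at most $C^m$ times its supremum on $[-c,c]$, as one sees by expanding in Chebyshev polynomials. Hence $|h_j|\le(1+S)\ell^{-(\delta-o(1))\ell^2}$ for $j\le(1-\delta)\ell^2$. This proves the first claim.

Now split (4) at $(1-\delta)\ell^2$ and apply Cauchy–Schwarz to each part:
$$
|H(z)|\le(1+S)e^{|z|^2/2}\Big[e^{-\ell^2}+C\,\mathbb P\big(\operatorname{Poisson}(|z|^2)>(1-\delta)\ell^2\big)^{1/2}\Big].
$$
The Poisson mean is at most $(1-\delta)^2\ell^2$, so Chernoff's bound finishes the proof. ∎

## Appendix B. A Comparison Inequality for Biased Codes

Let $K_0(t)=\frac14e^{-|t|/2}$, so that $K_0-4K_0''=\delta_0$. Call $\theta$ *admissible* if $\theta=K_0*\nu$ for a finite nonnegative measure $\nu$ on $[-3\xi\ell,3\xi\ell]$. Then $\nu=\theta-4\theta''$, and $\nu$ has mass $\int\theta$.

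For a constant $\gamma\ge1$, let $\phi_\gamma$ be the $\mathcal N(0,\gamma^2)$ density. A bar denotes convolution with $\phi_\gamma$. Put
$$
\varrho(t)=\int\psi(x)\phi_\gamma(t-\lambda(x))\,dx .
$$
This function is even and satisfies
$$
\int\varrho=\Lambda,\qquad\varrho(t)\asymp\frac{e^{-|t|/2}}{\sqrt{1+|t|}}. \tag{6}
$$
Indeed, the image of $\psi\,dx$ under $\lambda$ has a density of this order by Lemma 5(b). A shift by $y$ changes the right side by a factor of at most $e^{|y|}$, so Gaussian convolution preserves the order.

**Lemma 7 (Comparison).** *For every $\varepsilon>0$ there is $\gamma\ge1$ such that, for small $\beta$, every code with bias at most $\beta$ and every admissible $\theta$ satisfy*
$$
\sum_us_u\bar\theta(\lambda_u)\ge\int\theta\varrho-(1+S)e^{-(\xi-\varepsilon)\ell}\int\theta .
$$

*Proof.* **Step 1: comparison at one level.** For every $y$,
$$
\operatorname{Cov}_P(p_u(X),\mathbf 1\{X>y\})\le\min\{\alpha_u,q(y)\}-\alpha_uq(y)
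=\sqrt{\alpha_u(1-\alpha_u)}\,\psi(y)e^{-|\lambda_u-\lambda(y)|/2}.
$$
Hoeffding's identity gives
$$
\operatorname{Cov}_P(X,\mathbf 1\{X>y\})=\int\operatorname{Cov}_P(\mathbf 1\{X>x\},\mathbf 1\{X>y\})\,dx
=\psi(y)\int\psi(x)e^{-|\lambda(x)-\lambda(y)|/2}dx .
$$
Put $\Gamma(y)=\int_y^\infty hf$. By (3), $|\Gamma|\le C(1+S)\psi$. The two displays imply
$$
\sum_us_uK_0(\lambda_u-\lambda(y))\ge\int\psi(x)K_0(\lambda(x)-\lambda(y))\,dx+\frac{\Gamma(y)}{4\psi(y)} .
$$
Integrating against $\lambda'(y)\phi_\gamma(\lambda(y)-a)\,dy$ yields
$$
\sum_us_u\bar K_0(\lambda_u-a)\ge\int K_0(t-a)\varrho(t)\,dt+\int\kappa_a\Gamma,
\qquad\kappa_a=\tfrac12\lambda'\cosh(\lambda/2)\,\phi_\gamma(\lambda-a).
$$
The lemma follows by integrating over $\nu(da)$, once we show
$$
\Big|\int\kappa_a\Gamma\Big|\le(1+S)e^{-(\xi-\varepsilon)\ell}\qquad(|a|\le3\xi\ell). \tag{7}
$$
Choose $0<\xi'<\xi$ and $0<\delta<1/2$ with $\xi'(1-2\delta)\ge\xi-\varepsilon/3$. Let $t=\lambda^{-1}(a)/2$, so that $t^2\le C\ell$. Write $\kappa_a\Gamma=u_1u_2$, where $u_1(x)=\kappa_a(x)e^{-tx}$ and $u_2(x)=\Gamma(x)e^{tx}$. For the rest of this proof, $C$ is independent of $\gamma$.

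**Step 2: Fourier decay of $u_1$.** Let $z=x+iy$ with $|y|\le\xi'$, and write $x=2t+v$. Lemma 5 gives
$$
|\lambda(z)-\lambda(x)|\le C(1+|x|),\quad
|\lambda'(z)\cosh(\lambda(z)/2)|\le e^{x^2/4+C(1+|x|)},\quad
|\lambda(x)-a|\ge v^2/C .
$$
For real $r$ and complex $w$ we have $\operatorname{Re}(r+w)^2\ge r^2/2-3|w|^2$. Also $x^2/4-tx=v^2/4-t^2$. Therefore
$$
|u_1(z)|\le\exp\Big(-t^2+C\big(1+|t|+t^2/\gamma^2+v^2\big)-\frac{v^4}{C\gamma^2}\Big).
$$
Shifting the contour to $\operatorname{Im}z=\pm\xi'$ gives
$$
|\hat u_1(\omega)|\le C_\gamma\exp\big(-t^2+C|t|+Ct^2/\gamma^2-\xi'|\omega|\big). \tag{8}
$$

**Step 3: low frequencies of $u_2$.** Since $\psi(x)\le e^{-x^2/4+C(1+|x|)}$, every $\omega$ satisfies
$$
|\hat u_2(\omega)|\le\|u_2\|_1\le C(1+S)e^{t^2+C|t|}. \tag{9}
$$
With $z=t+i\omega$, integration by parts gives
$$
z\,\hat u_2(\omega)=\mathbb E_P[h(X)e^{zX}]=\tfrac12\sum_\pm e^{\pm cz+z^2/2}H(z\pm c).
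$$
If $|\omega|\le(1-2\delta)\ell$, then $|z\pm c|\le(1-\delta)\ell$, so Lemma 6 applies. The factors $e^{\pm\omega^2/2}$ cancel, leaving
$$|\omega\hat u_2(\omega)|\le(1+S)e^{C\ell-\ell^2/C}.$$
Taking the geometric mean with (9) gives $|\hat u_2(\omega)|\le(1+S)e^{C\ell-\ell^2/C}|\omega|^{-1/2}$ on this range.

**Step 4: Parseval's identity.** Use the last bound for $|\omega|\le(1-2\delta)\ell$, use (9) elsewhere, and use (8) throughout. This gives
$$
\Big|\int u_1u_2\Big|\le C_\gamma(1+S)\Big[e^{C\ell-\ell^2/C}+e^{C\sqrt\ell+C\ell/\gamma^2-(\xi-\varepsilon/3)\ell}\Big].
$$
Choose $\gamma$ with $C/\gamma^2\le\varepsilon/3$. Then (7) holds for small $\beta$. ∎

## Appendix C. Proof of the Converse

We prove the lower bound in (1) with $3\varepsilon$ in place of $\varepsilon$, for $0<\varepsilon<\xi/3$. Fix $\gamma$ from Lemma 7.

### C.1 Test functions

For $T\ge0$ and $b\ge2$, define
$$
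\theta_T(t)=e^{-(|t|-T)_+/2},\qquad\chi(t)=1-e^{-t_+/2},\qquad
\zeta_b(t)=\begin{cases}\sinh(t_+/2),&t\le b,\\ \sinh(b/2)e^{-(t-b)/2},&t>b.\end{cases}
$$
Direct differentiation gives
$$
\theta_T-4\theta_T''=\mathbf 1_{[-T,T]}+2\delta_T+2\delta_{-T},\qquad
\zeta_b-4\zeta_b''=-2\delta_0+2e^{b/2}\delta_b .
$$
Hence $\theta_T$ is admissible when $T\le3\xi\ell$, with integral $2T+4$. The function $\theta_T+\zeta_b(\cdot-T)$ and its reflection are admissible when $T+b\le3\xi\ell$, with integral $2T+2+2e^{b/2}$.

We also need
$$
\bar\zeta_b(t)\le C\bar\chi(t)\min\{e^{t_+/2},e^{b-t/2}\}. \tag{10}
$$
For $t\ge0$, this follows from $\zeta_b(y)\le\min\{e^{y/2},e^{b-y/2}\}$ and $\bar\chi(t)\ge\bar\chi(0)>0$. For $t<0$, use $\zeta_b(y)\le e^{y/2}\chi(y)$. The ratio $\bar\zeta_b(t)/\bar\chi(t)$ is then at most the mean of $e^{y/2}$ under the density proportional to $\chi(y)\phi_\gamma(y)e^{ty/\gamma^2}$. That mean increases with $t$, so it is bounded by its value at $t=0$.

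Finally, put $B_0=1$ and $B_{j+1}=e^{2B_j}$. The *shells* are $I_{-1}=(-\infty,1]$ and $I_j=(B_j,B_{j+1}]$ for $j\ge0$. Let $j_*$ be the largest index with $B_{j_*}\le\sqrt\ell$. Induction gives $4B_j\le\operatorname{tow}(j+3)$. Since $1/\beta\le\exp\exp\sqrt\ell$,
$$
j_*\ge k-5. \tag{11}
$$

### C.2 The largest possible gain from bias

Every code with bias at most $\beta$ satisfies
$$
S^2\ge\Lambda^2\big(1-e^{-(\xi-2\varepsilon)\ell}\big). \tag{12}
$$
To see this, assume $S\le\Lambda$ and apply Lemma 7 to $\theta_{3\xi\ell}\le1$. By (6), $S\ge\Lambda-Ce^{-3\xi\ell/2}-C\ell e^{-(\xi-\varepsilon)\ell}$, which implies (12).

### C.3 Seed values lost to the tails

For an $N$-seed code put $n=N\Lambda^2/\operatorname{Risk}$. By (2), $\sum_us_u^2\le\Lambda^2/n$.

**Lemma 8.** *If the bias is at most $\beta$ and $1\le n\le e^{(\xi-2\varepsilon)\ell}$, then $N\ge n+2k-C$.*

*Proof.* We may assume $N\le n+2k$, so that $S\le\Lambda\sqrt{1+2k}$. Give seed value $u$ the mass $m_u=1+(ns_u/\Lambda)^2$. Then
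$$
m_u\ge1,\qquad m_u\ge2ns_u/\Lambda,\qquad\sum_um_u\le N+n .
$$
Define $T\ge0$ by $e^{T/2}\sqrt{1+T}=n$, so that $T\le2\xi\ell$. For $2\le b\le\sqrt\ell$, the test functions of Section C.1 are admissible and have integral $e^{o(\ell)}$. Multiplying Lemma 7 by $2n/\Lambda$ shows that each of them satisfies
$$
\sum_um_u\bar\theta(\lambda_u)\ge\frac{2n}\Lambda\int\theta\varrho-1. \tag{13}
$$
Let $2W\ge0$ be the slack in (13) for $\theta=\theta_T$. By (6), $\int\theta_T\varrho\ge\Lambda-C/n$. Moreover, $1-\theta_T(t)=\chi(t-T)+\chi(-t-T)$. Hence
$$
N+n\ge2n-C+(W+D_+)+(W+D_-),\qquad D_\pm=\sum_um_u\bar\chi(\pm\lambda_u-T).
$$
It suffices to prove $W+D_+\ge k-C$. The argument for $D_-$ is its mirror image.

Write $t_u=\lambda_u-T$. Apply (13) to $\theta_T+\zeta_b(\cdot-T)$ and subtract the equation defining $W$. Using (6), we obtain
$$
2W+\sum_um_u\bar\zeta_b(t_u)\ge\frac{2n}\Lambda\int\zeta_b(t)\varrho(T+t)\,dt
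\ge\frac1C\int_1^b\sqrt{\frac{1+T}{1+T+t}}\,dt\ge\frac{\sqrt b}C. \tag{14}
$$
Put $d_j=\sum_{t_u\in I_j}m_u\bar\chi(t_u)$ and $Y=W+\sum_{j\ge-1}(d_j-1)_+$. Then
$$
W+D_+=Y+\sum_{j\ge-1}\min\{d_j,1\}. \tag{15}
$$
If a shell $I_j$ with $j\ge0$ contains some $t_u$, then $d_j\ge\bar\chi(B_j)\ge1-Ce^{-B_j/2}$. These deficits have a bounded sum. So if $I_0,\dots,I_{j_*-1}$ are all occupied, (15) is at least $j_*-C$.

Otherwise, let $I_j$ be the last empty shell among them, and take $b=B_{j+1}/2$. Then $\sqrt b=e^{B_j}/\sqrt2$. By (14), (10), and $d_i\le1+(d_i-1)_+$,
$$
\frac{e^{B_j}}C\le W+e^{B_j/2}\sum_{i<j}d_i+\sum_{i>j}e^{(B_{j+1}-B_i)/2}d_i
\le Ce^{B_j/2}(Y+j+1).
$$
Thus $Y\ge e^{B_j/2}/C-j-1\ge j-C'$ for a constant $C'$. The shells $I_{j+1},\dots,I_{j_*-1}$ are occupied and contribute at least $j_*-j-C$ to the sum in (15). So (15) is again at least $j_*-C$, and (11) completes the proof. ∎

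### C.4 Combining the two bounds

For $N>2k$ we claim
$$
N-2k+C\ge n\big(1-e^{-(\xi-3\varepsilon)\ell}\big). \tag{16}
$$
This is immediate for $n<1$. Lemma 8 proves it for $1\le n\le e^{(\xi-2\varepsilon)\ell}$. For larger $n$, (2) and (12) give $N\ge n(1-e^{-(\xi-2\varepsilon)\ell})$, while
$$
n\big(e^{-(\xi-3\varepsilon)\ell}-e^{-(\xi-2\varepsilon)\ell}\big)\ge e^{\varepsilon\ell}-1\ge2k .
$$
Substituting $n=N\Lambda^2/\operatorname{Risk}$ in (16) gives the lower bound in (1). ∎

## Appendix D. Proof of Achievability

The mean and second moment of a code are sums of contributions from its seed values. We design two disjoint groups of values. Unused values output zero.

### D.1 Encoding a monotone mean response

**Lemma 9.** *Let $g$ be odd and continuously differentiable, with $\frac12\le g'\le\frac32$. Put $J=\int\psi g'$. There is $C=C(c)$ such that, for small $\beta$ and $2k+C<N'\le N$, a group of $N'$ seed values can be designed to contribute, for all $|\mu|\le c$:*

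- *a mean within $\beta/4$ of $\mathbb E_\mu g(X)$;*
- *a second moment of at most $NJ^2/(N'-2k-C)$.*

*Proof.* **One cell.** For $I=[a,b]\subset[0,\infty)$, put $w_I=g(b)-g(a)$. Let $p_I(x)$ be $(g(x)-g(a))/w_I$ clipped to $[0,1]$. Then
$$
\alpha_I:=\mathbb E_Pp_I=\frac1{w_I}\int_Iq\,dg\le\frac12,\qquad
s_I^2:=w_I^2\alpha_I(1-\alpha_I)=\int_Iq\,dg\int_IF\,dg .
$$
Assign two seed values to $I$. The first uses the encoder $p_I(x)$ and the output $Nw_I(M-\alpha_I)$. The second uses $p_I(-x)$ and $-Nw_I(M-\alpha_I)$. Together they contribute conditional mean $w_I(p_I(x)-p_I(-x))$ and second moment
$$
Nw_I^2\big[2\alpha_I^2+(1-2\alpha_I)\mathbb E_\mu p_I(|X|)\big]\le2Ns_I^2. \tag{17}
$$
The inequality holds because $|X|$ increases stochastically with $|\mu|$ and $\mathbb E_cp_I(|X|)=2\alpha_I$. If the cells partition $[0,L]$, the total conditional mean is $g(\operatorname{clip}(x,-L,L))$.

**Central cells.** Let $m=\lfloor N'/2\rfloor-k$, $\tau=J/(2m)$, and $G(x)=\int_x^\infty\psi\,dg$. Define $x_1>\dots>x_m=0$ by $G(x_i)=i\tau$. On $[0,\infty)$, Lemma 5(b) gives $G\asymp\psi/(1+x)$, and hence $-(\log G)'\asymp\lambda'$. So $\lambda$ varies by at most $C/i$ on $I=[x_{i+1},x_i]$. If $\lambda_0$ is any value of $\lambda$ on $I$, the AM–GM inequality gives
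$$
s_I\le\frac12\int_I\big(qe^{\lambda_0/2}+Fe^{-\lambda_0/2}\big)dg
=\int_I\psi\cosh\frac{\lambda-\lambda_0}2\,dg\le\tau\Big(1+\frac C{i^2}\Big).
$$

**Tail cells.** Choose $\kappa>0$ with $f/q\ge\kappa(1+x)$ on $[0,\infty)$, and put $v=\kappa(1+x_1)$. Then $q(x_1+y)\le q(x_1)e^{-vy}$ for $y\ge0$, and $q(x_1)/v^2\le CG(x_1)^2=C\tau^2$.

Set $a_j=x_1+2\operatorname{tow}(j)/v$. For $I=[a_j,a_{j+1}]$ with $0\le j\le k$,
$$
s_I^2\le\frac94(a_{j+1}-a_j)\int_{a_j}^\infty q
\le\frac{9q(x_1)}{2v^2}\operatorname{tow}(j+1)e^{-2\operatorname{tow}(j)}
\le\frac{C\tau^2}{\operatorname{tow}(j+1)} .
$$
There are $m+k$ cells in total, so at most $N'$ seed values are used. The cells satisfy
$$
\sum_Is_I\le\tau(m+C),\qquad\sum_Is_I^2\le\tau^2(m+C). \tag{18}
$$
By (17), the second moment is at most $NJ^2(m+C)/(2m^2)\le NJ^2/(2m-2C)$, as required.

**Bias.** By AM–GM and $\operatorname{tow}(k+1)\ge1/\beta$, we have $1+a_{k+1}\ge\sqrt{8/(\kappa\beta)}$. The cells therefore cover $[0,L]$ for $L=2\sqrt{\log(1/\beta)}$. Intersect them with $[0,L]$ and discard those of length zero. This only decreases each $s_I$. The error in the mean is at most
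$$\tfrac32\mathbb E_\mu(|X|-L)_+\le3\phi(L-c)\le\beta/4. \qquad∎$$

Taking $g(x)=x$ and $N'=N$ gives the code with outputs bounded by $NL$ described after Theorem 1.

### D.2 A ripple and its correction

Let $\delta=\varepsilon/(2\xi)$ and $d=\lceil(1+\delta)\ell^2\rceil$. Choose $\omega$ from Lemma 5(d) with $\omega_0=(1+\delta)\ell$. Since $\psi$ is even, $\hat\psi$ is real. Put
$$
g(x)=x+g_1(x),\qquad g_1(x)=-\operatorname{sign}(\hat\psi(\omega))\frac{\sin\omega x}{2\omega}.
$$
Lemma 9 applies to $g$, and
$$
J=\Lambda-\tfrac12|\hat\psi(\omega)|\le\Lambda-e^{-(\xi+\varepsilon/2+o(1))\ell}. \tag{19}
$$

In this subsection, norms are in $L^2(\phi)$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d$. The expansion $e^{i\omega x}=e^{-\omega^2/2}\sum_j(i\omega)^j\mathrm{He}_j(x)/j!$ gives
$$
\|\Pi g_1\|^2\le\mathbb P(\operatorname{Poisson}(\omega^2)\le d)\le e^{-\ell^2/C}.
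$$
We cancel $\Pi g_1$ with a bounded function. Mehler's formula
$$\sum_j2^{-j}\,\mathrm{He}_j(x)^2/j!=(2/\sqrt3)\,e^{x^2/3}$$
implies $p(x)^2\le2^{d+1}e^{x^2/3}\|p\|^2$ whenever $\deg p\le d$. So for large $d$, the interval $I=[-3\sqrt d,3\sqrt d]$ carries at least half of $\|p\|^2$.

The self-adjoint map $p\mapsto\Pi(p\mathbf 1_I)$ on these polynomials therefore has eigenvalues at least $1/2$. Choose $p$ with $\Pi(p\mathbf 1_I)=-\Pi g_1$, and put $Q=p\mathbf 1_I$. Then
$$
\|p\|\le2\|\Pi g_1\|,\qquad|Q|\le e^{2d},\qquad\mathbb E_\mu Q^2\le e^{3c\sqrt d}\|p\|^2\quad(|\mu|\le c).
$$
Consequently, for $A=e^{\ell^2/C}$ with a suitable $C$, and a constant integer $r$,
$$
\sup_{|\mu|\le c}\mathbb E_\mu Q^2\le A^{-4},\qquad|Q|\le A^r. \tag{20}
$$
The function $g_1+Q$ has norm at most one and no Hermite component of degree at most $d$. Applying (4) and (5) to it gives, for $|\mu|\le c$,
$$
|\mathbb E_\mu(g+Q)-\mu|\le\Big(\sum_{j>d}c^{2j}/j!\Big)^{1/2}\le\beta/4. \tag{21}
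$$

### D.3 Encoding the correction

Let $b_0=0$ and $b_j=A^{j-1}$ for $1\le j\le r+1$. Decompose
$$
Q=\sum_{j=0}^r(Q_j^+-Q_j^-),\qquad Q_j^\pm=\min\{(\pm Q-b_j)_+,\,b_{j+1}-b_j\}.
$$
Give each layer $N_0=\lceil N/A\rceil$ seed values. On these values, send $1$ with probability $Q_j^\pm(x)/b_{j+1}$ and output $\pm(N/N_0)b_{j+1}M$.

The layer contributes conditional mean $\pm Q_j^\pm(x)$ and second moment at most $Ab_{j+1}\mathbb E_\mu Q_j^\pm$. By (20), the latter is at most $1/A$. For $j=0$ this uses $Q_0^\pm\le|Q|$, and for $j\ge1$ it uses $Q_j^\pm\le Q^2/b_j$.

The layers occupy at most $C_1(1+N/A)$ seed values, where $C_1=2(r+1)$. Apply Lemma 9 to the remaining $N'$ values. Considering $N\le A$ and $N>A$ separately shows that, for a constant $C_2$ and all $N>2k+C_2$,
$$
N'-2k-C\ge(N-2k-C_2)(1-2C_1/A)>0 .
$$
By (21), the combined code has bias at most $\beta/2$. By (19) and $1/A=e^{-\ell^2/C}$,
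$$
\operatorname{Risk}\le\frac{J^2+C/A}{1-(2k+C_2)/N}
<\Lambda^2\,\frac{1-e^{-(\xi+\varepsilon)\ell}}{1-(2k+C_2)/N}.
$$

### D.4 Removing private randomness

Partition $\mathbb R$ into intervals of length $\Delta$. On each interval $I$, replace $p_u$ by the indicator of an initial subinterval of length $\int_Ip_u$. This changes $\mathbb E_\mu p_u$ by at most $\Delta\int|\phi'|\le\Delta$, for every $\mu$.

The mean and second moment are affine functions of these finitely many expectations. Both the bias bound and the risk bound have slack, so a sufficiently small $\Delta$ preserves them. This completes the proof of Theorem 1. ∎

## Appendix E. Proofs of the Consequences

**Proof of Corollary 2.** If $V_N(\beta)<V$, then $\beta_N(V)\le\beta$. If $V_N(\beta)>V$, then $\beta_N(V)\ge\beta$.

For part 1, take $\beta=1/\operatorname{tow}(k+1)$, with $k$ a sufficiently large constant distance below or above $\eta N/(2(1+\eta))$. For large $N$ we have $N>2k+C$, and the exponential terms in (1) are $o(1/N)$. The two choices place $V_N(\beta)$ below and above $(1+\eta)\Lambda^2$, respectively.

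For part 2, first choose $\beta$ with $\ell=(\log N)/(\xi+2\varepsilon)$. Then $e^{-(\xi+\varepsilon)\ell}>(2k+C)/N$ for large $N$, so $V_N(\beta)<\Lambda^2$. Next choose $\ell=(\log N)/(\xi-\varepsilon)$. Then $e^{-(\xi-\varepsilon)\ell}=1/N<(2k-C)/N$ for large $N$, so $V_N(\beta)>\Lambda^2$. Use $\log(1/\beta)\sim\ell^2\log\ell$ and let $\varepsilon\downarrow0$.

For part 3, (2) and (12) hold for every $N$. Together with the upper bound in (1) as $N\to\infty$, they give
$$\inf_NV_N(\beta)=\Lambda^2\big(1-e^{-(\xi+o(1))\ell}\big).$$
Inverting as in part 2 proves the claim. ∎

**Proof of Proposition 3.** For the upper bound, use the cells of Lemma 9 with $g(x)=x$ and a fixed $m$. Give each of the two seed values of $I$ probability $\pi_I=s_I/(2\sum_{I'}s_{I'})$, and replace $N$ in their outputs by $1/\pi_I$. There are at most $2(m+k)$ rows. By (17) and (18), the risk is at most
$$\Big(2\sum_Is_I\Big)^2\le\Lambda^2(1+C/m)^2,$$
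which is below $V$ for large $m$.

For the lower bound, (2) gives $S\le\sqrt V$. Suppose a shell $I_j$ with $0\le j<j_*$ contains no $\lambda_u$. Apply Lemma 7 to $\theta_0+\zeta_b$ with $b=B_{j+1}/2$. By (6) and (10),
$$
e^{B_j}/C\le1+S+\sum_us_u\bar\zeta_b(\lambda_u)\le C(1+\sqrt V)e^{B_j/2}.
$$
Hence $j$ is bounded in terms of $c$ and $V$. By (11), at least $k-O(1)$ rows have $\lambda_u>1$. By reflection, at least $k-O(1)$ rows have $\lambda_u<-1$. ∎

**Proof of Proposition 4.** Suppose there are $N<\ell^2/5$ seed values, with thresholds $r_u$. Let $p$ be the multiple of $\prod_u(x-r_u)$ with $\|p\|_{L^2(\phi)}=1$. Since $dh=\sum_uw_u\delta_{r_u}-dx$, integration by parts gives
$$
\int h\,(xp^2-2pp')\,\phi\,dx=\int p^2\phi\,dh=-1 .
$$
Relabeling a message changes only the sign of the corresponding atom, so it does not affect this identity.

Gaussian hypercontractivity gives $\|p^2\|_{L^2(\phi)}\le3^N$. The operator $x-\frac d{dx}$ maps $\mathrm{He}_j$ to $\mathrm{He}_{j+1}$. Thus $xp^2-2pp'$ has norm at most $3^N\sqrt{2N+1}$ and degree at most $2N+1\le\ell^2/2$. Lemma 6 with $\delta=1/2$ now yields
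$$
1\le(1+\sqrt V)\,e^{-\ell^2}\,3^{\ell^2/5}\,\ell,
$$
which is false for small $\beta$. ∎
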